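# Constant-factor approximation algorithms for the Asymmetric Traveling Salesman Problem: one without the Held-Karp relaxation, and one in NC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known constant-factor approximation algorithms for the Asymmetric Traveling Salesman Problem (ATSP) begin by solving the Held-Karp linear program. We show that this can be avoided. For arbitrary nonnegative weights and every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(35/3+\varepsilon)$-approximation that only computes shortest paths, spanning trees, arborescences and assignments, inside a loop that reweights the edges.

We also obtain the same ratio in NC, that is, deterministically in polylogarithmic time on polynomially many processors. This second algorithm computes an approximate Held-Karp solution by minimum-cost flows, and it uses the recent NC algorithm for bipartite matching.

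## 1 Introduction

In ATSP we are given a strongly connected digraph with nonnegative edge weights, and we look for a cheapest closed walk through all $n$ vertices. The classical algorithm of Frieze, Galbiati and Maffioli [FGM82] is combinatorial. It solves at most $\log_2 n$ assignment problems and is a $(\log_2 n)$-approximation. Having so few rounds, it also parallelizes as well as the assignment problem does.

All asymptotic improvements have gone through a linear program, the Held-Karp relaxation. Asadpour et al. [AGM+10] rounded its solution with thin trees and obtained $\mathcal O(\log n/\log\log n)$. Svensson [Sve15] reached a constant for unweighted digraphs, and Tarnawski [Tar16] extended this to zero-one weights. Svensson, Tarnawski and Végh [STV20] settled the general case with a ratio of 506. This was lowered to $22+\varepsilon$ and $17+\varepsilon$ by Traub and Vygen [TV22, TV25], below 14.7 by Vygen [Vyg26], and to about 12.26 by Hajiaghayi and Yun [HY26]. The proof of the strong thin tree conjecture [Ope26] opens a second route to a constant, which again rounds a solution of the relaxation.

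The line of work starting with [STV20] depends heavily on the linear program. It takes optimum primal and dual solutions and exploits their complementary slackness. It then runs Svensson's algorithm, a sequential process with polynomially many restarts.

Tarnawski's thesis [Tar16, Section 6] ends by asking for a good algorithm that does *not* use the relaxation. We give one (Theorem 3.1). It keeps a positive score on every edge and repeatedly builds a tour from these scores. Whenever an assignment problem solved along the way is too expensive, its dual prices tell us which scores to raise. The scores are not required to satisfy any degree or cut constraint, and the analysis can be carried out against an optimum tour.

The routine that builds the tour is shallow, and it needs no optimality from its input. This leads to our second result, a constant-factor approximation in NC (Theorem 3.2). To our knowledge, no constant factor was known in either setting, even with randomization. Our ratio, $35/3+\varepsilon\approx 11.67$, is also below those listed above. We have not tried to optimize running times or processor counts.

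Several ingredients come from earlier work. Joining components by short cycles which the components pay for is an idea of Svensson [Sve15]. So is forcing one visit to a set and repairing it afterwards by a path, which is also the strategy of [Tar16]. Our backbones adapt those of [STV20], and we use the nice paths of [TV22]. The score update is in the style of Winnow [Lit88] and online set cover [AAA+09]. The parallel covering step follows Luby and Nisan [LN93] and Young [You01], with circulations in place of single variables. For the symmetric Held-Karp bound, a parallel approximation scheme is given in [KWY24]. What is new here is the reduction to one laminar family of cuts, fixed in advance, and the way all these cuts are crossed using a single assignment problem.

Section 2 contains definitions and standard tools. Section 3 states the results and the guarantee of the main routine, which we prove in Section 4. Sections 5 and 6 give the two algorithms, and Section 7 lists open questions.

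## 2 Preliminaries

### 2.1 Graphs and tours

Let $G=(V,E,w)$ be a strongly connected digraph with $n\ge2$ vertices and nonnegative rational weights. A *tour* is a multiset of edges that connects $V$ and has equal in-degree and out-degree at every vertex.

We write $\delta(S,T)$ for the set of edges from $S$ to $T$, and $\delta^-(S)=\delta(V\setminus S,S)$. For $x\in\mathbb R^E$ and $F\subseteq E$ we put $x(F)=\sum_{e\in F}x_e$ and $w(x)=\sum_e w(e)x_e$. A *circulation* is a nonnegative vector with equal inflow and outflow at every vertex. A family of sets is *laminar* if any two members are nested or disjoint.

Throughout, $\varepsilon\le 1/10$ is a constant and $1/\varepsilon$ is an integer. We prove ratios of the form $35/3+\mathcal O(\varepsilon)$, which suffices.

### 2.2 The Held-Karp bound

**Definition 2.1.** *A* fractional tour *is a circulation $z$ with $z(\delta^-(S))\ge1$ for all $\emptyset\ne S\subsetneq V$. The minimum weight of a fractional tour is denoted by* $\mathrm{HK}$.

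Every tour is a fractional tour, so $\mathrm{HK}$ is a lower bound on the optimum. By the max-flow min-cut theorem, $\mathrm{HK}$ is at least the distance between any two vertices.

We let $x^\star$ denote an optimum fractional tour with $x^\star(E)\le n^3$. To get one, decompose any optimum into at most $n^2$ cycles and truncate their coefficients at 1. The vector $x^\star$ appears only in proofs.

**Fact 2.2.** *Losing a factor $1+\varepsilon$, both sequentially and in NC, we may assume that:*

- *$G$ is complete and $w$ satisfies the triangle inequality, where $w(v,v)=0$;*
- *all edge weights are integers between $1$ and $W=n^3/\varepsilon+1$;*
- *we know an integer $\tau\le nW$ with $\mathrm{HK}\le\tau\le(1+\varepsilon)\mathrm{HK}$.*

*Proof.* Replace $w$ by shortest-path distances, and let $\Delta$ be the largest distance. If $\Delta=0$, any Hamiltonian cycle is optimal. Otherwise put $\mu=\varepsilon\Delta/n^3$ and $w'(e)=\lfloor w(e)/\mu\rfloor+1$. These weights satisfy the triangle inequality, and $w\le\mu w'\le w+\mu$. Hence $\mu\,\mathrm{HK}'\le \mathrm{HK}+\mu n^3\le(1+\varepsilon)\mathrm{HK}$.

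As $n^3/\varepsilon\le\mathrm{HK}'\le nW$, the value $\tau=\lceil\mathrm{HK}'\rceil$ is suitable. We try all $\tau\le nW$, abort any run that exceeds the number of rounds proved for a suitable $\tau$, and keep the cheapest tour. □

We make these assumptions in all proofs from now on.

### 2.3 Arborescences and assignments

**Fact 2.3** ([Edm67]). *Let $r$ be nonnegative integer weights on the complete digraph with vertex set $Z$. In polynomial time we can find a laminar family $\mathcal A$ of nonempty proper subsets of $Z$, and integers $y_S>0$ for $S\in\mathcal A$, such that:*

1. *every edge $e$ satisfies $\sum_{S\in\mathcal A:\,e\in\delta(Z\setminus S,S)}y_S\le r(e)$;*
2. *every $S\in\mathcal A\cup\{Z\}$ is strongly connected by those edges inside $S$ for which equality holds.*

This is the minimum arborescence algorithm run without a root. For each vertex, subtract the minimum weight of an entering edge from all entering edges, and record it as $y$. Then contract a cycle of weight zero, and repeat until one vertex remains. Sets with $y_S=0$ are discarded.

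**Fact 2.4** ([Kuh55]). *Given a square integer matrix $a$, the Hungarian method finds in polynomial time a permutation $\sigma$ and integers $\alpha_i,\beta_j$ such that $\alpha_i+\beta_j\le a(i,j)$ for all $i,j$, and $\sum_i a(i,\sigma(i))=\sum_i(\alpha_i+\beta_i)$.*

## 3 Our results

The first two theorems apply to all strongly connected digraphs with nonnegative rational weights.

**Theorem 3.1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm that returns a tour of weight at most $(35/3+\varepsilon)\mathrm{HK}$, and whose only optimization subroutines are shortest paths, minimum spanning trees, and the algorithms of Facts 2.3 and 2.4.*

**Theorem 3.2.** *For every fixed $\varepsilon>0$, a tour of weight at most $(35/3+\varepsilon)\mathrm{HK}$ can be computed in NC.*

Here is the main idea. We cluster the vertices by round-trip distance at all scales. A closed walk that leaves a cluster of scale $\ell$ weighs about $\ell$ or more, so it can pay for one round trip of that length. As a result, it suffices to find closed walks that together enter every cluster.

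If we knew where an optimum tour enters each cluster, this would be an assignment problem. Instead we guess a subset of the cluster, called its *core*. A larger core is more likely to contain an entry point, but it is more expensive to traverse. Scores on the edges decide how far each core grows.

Both algorithms use the following routine.

**Theorem 3.3.** *Under the assumptions of Fact 2.2, there is a deterministic polynomial-time routine that takes any scores $x\in\mathbb Q_{\ge0}^E$. It returns a tour $T$, a family $\mathcal P$ of proper subsets of $V$, and, for each $Z\in\mathcal P$, a nonempty set $U_Z\subseteq Z$ and an integer $q_Z\ge0$. With*
$$Q=\sum_{Z\in\mathcal P}q_Z,\qquad \operatorname{inner}(Z)=\delta(Z\setminus U_Z,U_Z),\qquad \operatorname{outer}(Z)=\delta(V\setminus Z,U_Z),$$
*they satisfy:*

- (a) $w(T)\le(1+\varepsilon)\big(4w(x)+2Q\big)$;
- (b) $x(\operatorname{inner}(Z))<1$ *for every* $Z\in\mathcal P$;
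- (c) $\sum_{Z\in\mathcal P}q_Z\,z(\operatorname{outer}(Z))\le w(z)$ *for every circulation* $z$.

Note that $\operatorname{inner}(Z)$ and $\operatorname{outer}(Z)$ partition $\delta^-(U_Z)$. The simplest use of the routine is when a fractional tour is available.

**Corollary 3.4.** *If $z$ is any fractional tour, then the routine with scores $x=\frac53z$ returns a tour of weight at most $(1+\varepsilon)\frac{35}3w(z)$.*

*Proof.* By (b) we have $z(\operatorname{inner}(Z))<3/5$, so $z(\operatorname{outer}(Z))>2/5$. Then (c) gives $Q\le\frac52w(z)$. Now apply (a), using $4\cdot\frac53+2\cdot\frac52=\frac{35}3$. □

## 4 Building a tour from scores

In this section we prove Theorem 3.3, presenting the routine step by step.

### 4.1 Clusters and their cores

**Step 4.1.** *For $u\ne v$, let $\rho(u,v)$ be $w(u,v)+w(v,u)$ rounded up to a power of $1+\varepsilon$. For $\ell\ge0$, the* $\ell$-clusters *are the components of the undirected graph on $V$ formed by the pairs with $\rho\le\ell$. A* cluster *is a set other than $V$ that is an $\ell$-cluster for some $\ell$.*

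The clusters form a laminar family containing all singletons. Its chains have length $\mathcal O(\log n)$, because $\rho$ takes $\mathcal O(\log n)$ values.

**Step 4.2.** *Start with residual weights $r=w$. Process each cluster $Z$ after all clusters strictly contained in it, as follows.*

- *Apply Fact 2.3 to $Z$ and the current $r$, obtaining a family $\mathcal A_Z$ and values $y$.*
- *Let the* core *$U_Z$ be an inclusion-minimal set $U\in\mathcal A_Z\cup\{Z\}$ with $x(\delta(Z\setminus U,U))<1$. One exists, since $Z$ qualifies.*
- *Let $\mathcal L_Z=\{S\in\mathcal A_Z:S\subsetneq U_Z\}$. For each $S\in\mathcal L_Z$, put $I_S=\delta(Z\setminus S,S)$ and subtract $y_S$ from $r(e)$ for all $e\in I_S$.*

Let $\mathcal L$ be the disjoint union of the families $\mathcal L_Z$. Thus a vertex set may occur in $\mathcal L$ several times, each time with its own $y_S$ and $I_S$. Residual weights only decrease, and by Fact 2.3 they stay nonnegative. Therefore every edge $e$ satisfies
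$$w(e)\ge\sum_{S\in\mathcal L:\ e\in I_S}y_S. \tag{1}$$
We call $e$ *tight* if equality holds, that is, if its final residual weight is zero.

**Lemma 4.1.**

1. $\sum_{S\in\mathcal L}y_S\le w(x)$.
2. *Every set in $\mathcal L_Z\cup\{U_Z\}$ is strongly connected by edges inside it that have $r=0$ once $Z$ has been processed. These edges are tight.*
3. *The cores and the members of $\mathcal L$ together form a laminar family. If $Z\subsetneq Y$ are clusters whose cores intersect, then $U_Z\subseteq U_Y$.*

*Proof.* By the minimality of the cores, $x(I_S)\ge1$ for all $S\in\mathcal L$. Multiplying (1) by $x_e$ and summing over $e$ gives the first part.

For the second part, let $S\in\mathcal L_Z\cup\{U_Z\}$. An edge inside $S$ can enter a member of $\mathcal A_Z$ only if that member is a proper subset of $S$. All such members belong to $\mathcal L_Z$. So the edges provided by Fact 2.3(2) have their whole residual weight subtracted.

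For the third part, the sets created for one cluster are laminar, and sets created for disjoint clusters are disjoint. It remains to consider $S\in\mathcal L_Z\cup\{U_Z\}$ and $S'\in\mathcal L_Y\cup\{U_Y\}$ with $Z\subsetneq Y$. We show that $S$ is contained in $S'$ or disjoint from it.

This is clear if $S'=Y$. Otherwise $S'\in\mathcal A_Y$ has a positive value $y_{S'}$, so all edges of $\delta(Y\setminus S',S')$ had $r>0$ just before $Y$ was processed. If $S$ met both $S'$ and its complement, then by the second part one of these edges would already have had $r=0$. □

### 4.2 Backbones

We will have to travel inside cores. The sum of their diameters may be much larger than $w(x)$, so we select only some of the clusters. The others will be visited along the way.

For a path $P$ inside $U_Z$, define its *coverage* as
$$\operatorname{cov}_Z(P)=\sum\{y_S:\ S\in\mathcal L,\ S\subsetneq U_Z,\ P\text{ has a vertex in }S\}.$$

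**Lemma 4.2.** *For all $u,v\in U_Z$, one shortest-path computation finds a $u$–$v$ path $P_{uv}$ inside $U_Z$ with $w(P_{uv})\le\operatorname{cov}_Z(P_{uv})$.*

*Proof.* Give each tight edge $e$ inside $U_Z$ the length $n^{|S_e|}$, where $S_e$ is the smallest set in $\mathcal L\cup\{U_Z\}$ containing both ends of $e$. Let $P_{uv}$ be a shortest path of such edges. It exists by Lemma 4.1(2).

Suppose that it leaves some $S\in\mathcal L$ with $S\subsetneq U_Z$ and later returns. By laminarity, the leaving edge has length at least $n^{|S|+1}$. The excursion can be replaced by a tight path inside $S$, which has fewer than $n$ edges, each of length at most $n^{|S|}$. This is shorter, a contradiction.

Hence $P_{uv}$ enters each such $S$ at most once. By laminarity it enters no other member of $\mathcal L$. Since (1) is an equality on its edges, the bound follows. □

**Step 4.3.** *For each cluster $Z$, let its* backbone *$B_Z$ be a path of maximum coverage among the paths $P_{uv}$ with $u,v\in U_Z$, where $u=v$ is allowed. Put $D_Z=\operatorname{cov}_Z(B_Z)$.*

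By Lemma 4.2 and the triangle inequality,
$$w(B_Z)\le D_Z\qquad\text{and}\qquad w(u,v)\le D_Z\quad\text{for all }u,v\in U_Z. \tag{2}$$

**Step 4.4.** *Go through the clusters from the top down.* Select *$Z$ if it is disjoint from the backbones of all selected clusters $Y\supsetneq Z$. Let $\mathcal P$ be the family of selected clusters.*

**Lemma 4.3.** *Every cluster $X$ meets the backbone of some selected cluster $Z\supseteq X$. Moreover, $\sum_{Z\in\mathcal P}D_Z\le w(x)$.*

*Proof.* If $X$ is selected, take $Z=X$. Otherwise the first statement is the reason why $X$ was not selected.

Suppose that some $S\in\mathcal L$ contributes to both $D_Z$ and $D_Y$ for distinct $Z,Y\in\mathcal P$. Both clusters contain $S$, so we may assume $Z\subsetneq Y$. Then $B_Y$ meets $S\subseteq Z$, and $Z$ would not have been selected. Thus each $y_S$ is counted at most once, and Lemma 4.1(1) applies. □

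### 4.3 One assignment problem

Call an ordered pair $(Y,Z)$ of selected clusters *free* if $Z\subsetneq Y$ and $U_Z\subseteq U_Y$. For a free pair put $a(Y,Z)=0$. For every other pair, including $Y=Z$, put
$$a(Y,Z)=\min\{w(v,s)+w(s,t):\ v\in U_Y,\ s\in V\setminus Z,\ t\in U_Z\}. \tag{3}$$
Each pair has a *connector*, which is a walk of weight $a(Y,Z)$ from $U_Y$ to $U_Z$. For a free pair it is a single vertex of $U_Z$. Otherwise it is a walk $v,s,t$ attaining (3). In all walks, steps from a vertex to itself are omitted.

**Step 4.5.** *Apply Fact 2.4 to $a$, obtaining a permutation $\sigma$ of $\mathcal P$ and prices $\alpha,\beta$. Put $q_Z=\max(0,\alpha_Z+\beta_Z)$.*

The connectors of the pairs $(Z,\sigma(Z))$ have total weight at most $Q$. Property (b) holds by the choice of the cores.

*Proof of property (c).* Define a potential on $V$ by
$$\varphi(s)=\min\{w(v,s)-\alpha_Y:\ Y\in\mathcal P,\ v\in U_Y\}.$$
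We claim that every edge $e=(s,t)$ satisfies
$$\sum_{Z\in\mathcal P:\ e\in\operatorname{outer}(Z)}q_Z\ \le\ w(s,t)+\varphi(s)-\varphi(t). \tag{4}$$
Multiplying by $z_e$ and summing then gives (c), since the potential cancels on a circulation.

The right side of (4) is nonnegative by the triangle inequality. So we may assume that some cluster contributes a positive amount to the left side. All such clusters contain $t$, and thus form a chain $Z_1\subsetneq\dots\subsetneq Z_m$. We have three kinds of inequalities.

- Since $t\in U_{Z_1}$, the definition of $\varphi$ gives $\alpha_{Z_1}\le-\varphi(t)$.
- All the cores contain $t$, so each pair $(Z_{i+1},Z_i)$ is free by Lemma 4.1(3). Hence $\alpha_{Z_{i+1}}+\beta_{Z_i}\le0$ for $i<m$.
- Let $Y$ and $v$ attain $\varphi(s)$. Since $s\notin Z_m$, we have $\alpha_Y+\beta_{Z_m}\le a(Y,Z_m)\le w(v,s)+w(s,t)$. Hence $\beta_{Z_m}\le\varphi(s)+w(s,t)$.

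Their sum is (4). □

### 4.4 Connecting the pieces

In the core of each $Z\in\mathcal P$, one connector used by $\sigma$ arrives at some vertex $t_Z$, and one departs from some vertex $v_Z$.

**Step 4.6.** *Turn each cycle $C$ of $\sigma$ into a closed walk $H_C$. This walk follows the connectors. In each core $U_Z$ it goes from $t_Z$ to the first vertex of $B_Z$, along $B_Z$, and then to $v_Z$. Let $H$ be the multiset union of the walks $H_C$.*

For the analysis, let $F_C$ be the closed walk that follows the same connectors but goes directly from $t_Z$ to $v_Z$. By (2) and Lemma 4.3,
$$w(H)\le Q+3w(x),\qquad\sum_Cw(F_C)\le Q+w(x). \tag{5}$$

**Step 4.7.** *By a minimum spanning tree computation, find a set $J$ of vertex pairs of minimum $\rho$-weight that connects the components of $(V,H)$. Let $T$ consist of $H$ and both edges $(u,v)$, $(v,u)$ for each $\{u,v\}\in J$.*

Clearly $T$ is a tour, and $w(T)\le w(H)+\rho(J)$.

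**Lemma 4.4.** $\rho(J)\le(1+\varepsilon)\sum_Cw(F_C)$.

*Proof.* Let $\kappa(\ell)$ be the number of components of the undirected graph on $V$ formed by $H$ and all pairs with $\rho\le\ell$. By Kruskal's algorithm, exactly $\kappa(\ell)-1$ pairs of $J$ have $\rho>\ell$. Therefore $\rho(J)=\int_0^\infty(\kappa(\ell)-1)\,d\ell$.

Fix $\ell$ with $\kappa(\ell)>1$, and take one of these components. It contains an $\ell$-cluster $X\ne V$. By Lemma 4.3, $X$ meets $B_Z$ for some selected $Z\supseteq X$. So the component contains the whole walk $H_C$, where $C$ is the cycle of $\sigma$ through $Z$.

Go backwards along $C$ from $Z$ for as long as the incoming pair is free. The clusters strictly grow, so we stop at some $Z'\supseteq Z$ whose incoming pair is not free. The connector of that pair contains a vertex $s\notin Z'$ and a vertex $t\in Z'$.

Since $Z'$ is a cluster containing the $\ell$-cluster $X$, it is a union of $\ell$-clusters. Hence $\rho(s,t)>\ell$. The closed walk $F_C$ visits both $s$ and $t$, so
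$$(1+\varepsilon)w(F_C)\ge\rho(s,t)>\ell.$$

Different components give different cycles $C$. Thus, for every $\ell$, the number $\kappa(\ell)-1$ is at most the number of cycles with $(1+\varepsilon)w(F_C)>\ell$. Integrating over $\ell$ proves the lemma. □

Together with (5), this gives
$$w(T)\le Q+3w(x)+(1+\varepsilon)(Q+w(x)).$$
This implies (a) and completes the proof of Theorem 3.3.

## 5 Finding good scores without the relaxation

We now prove Theorem 3.1. We keep $w(x)$ within a fixed budget, so the tour can be expensive only if $Q$ is large. In that case (c) says that an optimum solution enters most cores, weighted by $q$, through inner edges. By (b), these edges have low scores, and we raise them.

**Step 5.1.** *Put $M=\frac53(1+\varepsilon)^2\tau$, and set $x_e=M/(n^2w(e))$ for every edge $e$.*

**Step 5.2.** *Run the routine of Theorem 3.3 on $x$. If $Q\le\frac52\tau$, return its tour.*

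**Step 5.3.** *Otherwise, for every edge $e$, compute*
$$p_e=\frac1Q\sum_{Z\in\mathcal P:\ e\in\operatorname{inner}(Z)}q_Z\in[0,1]$$
*and update*
$$x_e\leftarrow x_e\cdot\frac{1+\varepsilon p_e/w(e)}{1+\varepsilon/M}.$$
*Go back to Step 5.2.*

**Claim 1.** *We always have $w(x)\le M$.*

*Proof.* This holds initially. By (b), $\sum_ep_ex_e<1$. So after an update, $w(x)$ is at most $(M+\varepsilon)/(1+\varepsilon/M)=M$. □

**Claim 2.** *Step 5.3 is executed at most $6\varepsilon^{-2}\tau\ln n$ times.*

*Proof.* Whenever it is executed, $Q>\frac52\tau$. Using $x^\star(\delta^-(U_Z))\ge1$ and then (c), we get
$$\sum_ep_ex^\star_e\ \ge\ \frac1Q\sum_{Z\in\mathcal P}q_Z\big(1-x^\star(\operatorname{outer}(Z))\big)\ \ge\ 1-\frac\tau Q\ >\ \frac35 .$$
Consider $\Phi=\sum_ew(e)x^\star_e\ln x_e$. We have $\varepsilon p_e/w(e)\le\varepsilon$, and $\ln(1+\xi)\ge\xi/(1+\varepsilon)$ for $0\le\xi\le\varepsilon$. Hence one update increases $\Phi$ by at least
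$$\frac{\varepsilon}{1+\varepsilon}\sum_ep_ex^\star_e-\frac{\varepsilon\,w(x^\star)}M\ \ge\ \frac35\left(\frac\varepsilon{1+\varepsilon}-\frac\varepsilon{(1+\varepsilon)^2}\right)\ \ge\ \frac{\varepsilon^2}3 .$$
By Claim 1, $x_e\le M/w(e)$, so no score ever exceeds $n^2$ times its initial value. The total increase of $\Phi$ is therefore at most $2\tau\ln n$. □

Since $\tau\le nW$, the number of rounds is polynomial. Each round multiplies the scores by rationals whose size is bounded by a fixed polynomial in $n$, so all numbers have polynomial size. By (a) and Claim 1, the returned tour has weight at most
$$(1+\varepsilon)(4M+5\tau)\le\tfrac{35}3(1+\varepsilon)^4\,\mathrm{HK}.$$
This proves Theorem 3.1.

**Remark 5.1.** For a guarantee relative to the optimum tour, the relaxation can be removed from the analysis as well. Let $x^\star$ be the indicator vector of an optimum Hamiltonian cycle, and read its weight in place of $\mathrm{HK}$.

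## 6 The parallel algorithm

The loop of Section 5 may take polynomially many rounds. To prove Theorem 3.2, we instead compute a nearly optimal fractional tour and apply Corollary 3.4 once.

We use the standard NC algorithms for arithmetic, transitive closure, shortest paths and minimum spanning trees, all on numbers with polynomially many bits. We also use the following results.

**Theorem 6.1.** *The following tasks are in NC:*

1. *finding a minimum-weight arborescence with a given root* [Lov85];
2. *listing all cuts of value at most twice the minimum in a connected undirected graph with positive weights* [KM97];
3. *finding a minimum-weight perfect matching in a bipartite graph with polynomially bounded integer weights* [CGG+26].

The third item also gives minimum-cost integral circulations in loopless digraphs with polynomially bounded integer costs and capacities. Split the edges into copies of capacity one, and create a left and a right vertex for each copy. Left $e$ may be matched to right $e$ at no cost. It may also be matched, at the cost of $e$, to any right $e'$ whose tail is the head of $e$.

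### 6.1 The routine in parallel

**Lemma 6.2.** *The tour $T$ of Theorem 3.3 can be computed in NC.*

*Proof.* Chains of clusters have length $\mathcal O(\log n)$, and disjoint clusters do not interact. So Steps 4.2 and 4.4 take $\mathcal O(\log n)$ stages. In Step 4.5 we need only an optimum permutation, because the prices do not affect $T$. Everything else is a standard NC computation, except for Fact 2.3.

We recover the output $(\mathcal A,y)$ of Fact 2.3 from arborescence values, much as one does for the cycle hierarchy of Freidlin and Wentzell [FW84]. For nonempty $X\subseteq Z$, put
$$h(X)=\sum_{S\in\mathcal A:\ X\not\subseteq S}y_S .$$
Let $A(v)$ be the minimum $r$-weight of an arborescence on $Z$ directed away from $v$. We claim that $A(v)=h(\{v\})$.

Every such arborescence enters all sets avoiding $v$, which gives $A(v)\ge h(\{v\})$. For the converse, contract the maximal sets of $\mathcal A$ and take an arborescence of equality edges rooted at the image of $v$. Then recurse inside each contracted set, from $v$ or from the vertex where the set is entered. The result enters each set avoiding $v$ exactly once, and enters no other set.

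By the claim and Fact 2.3(1),
$$r(u,v)+A(v)\ge h(\{u,v\}),$$
with equality on the edges of Fact 2.3(2). Here $h(\{u,v\})=h(S)$ for the smallest $S\in\mathcal A\cup\{Z\}$ containing $u$ and $v$.

For a threshold $\theta$, consider the digraph of edges with $r(u,v)+A(v)\le\theta$. Each of its edges lies inside a set $S\in\mathcal A\cup\{Z\}$ with $h(S)\le\theta$, and each such set is strongly connected in it. So its nontrivial strong components are exactly the maximal non-singleton sets of this kind.

The function $h$ strictly increases along chains of $\mathcal A\cup\{Z\}$. Trying all integers $0\le\theta\le nW$ in parallel therefore reveals every non-singleton member $S$. It also reveals $h(S)$, as the first threshold at which $S$ appears. For singletons we already know $h$. Finally, $y_S=h(S')-h(S)$, where $S'$ is the smallest member strictly containing $S$. A singleton belongs to $\mathcal A$ exactly when this difference is positive. □

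### 6.2 Covering a list of cuts

**Lemma 6.3.** *Given a list $\mathcal S$ of polynomially many nonempty proper subsets of $V$, we can compute in NC a circulation $z$ with $w(z)\le(1+\mathcal O(\varepsilon))\tau$ and $z(\delta^-(S))\ge1$ for all $S\in\mathcal S$.*

*Proof.* We may assume $\mathcal S\ne\emptyset$. Put
$$k=\lceil\varepsilon^{-2}\ln(n|\mathcal S|)\rceil,\qquad K=kn^2/\varepsilon,\qquad\eta=\varepsilon k/K,\qquad\Lambda=(1+\varepsilon)^2\tau .$$
Note that $k\ge1/\varepsilon$ and $\eta=\varepsilon^2/n^2$.

We maintain integers $b_e$, initially all equal to $k$. A set $S\in\mathcal S$ is *active* if $b(\delta^-(S))<K$. Let $\omega_S=(1-\eta)^{b(\delta^-(S))}$ for active sets and $\omega_S=0$ for the others. Put
$$\Omega=\sum_{S\in\mathcal S}\omega_S,\qquad g_e=\sum_{S\in\mathcal S:\ e\in\delta^-(S)}\omega_S .$$
While some set is active, we perform the following iteration.

- Let the reward $p_e$ be $\Lambda g_e/\Omega$ rounded down to a multiple of $\varepsilon$. Let $u_e=\lfloor b_e/k\rfloor$ if $g_e>0$, and $u_e=0$ otherwise.
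- Find an integral circulation $f$ and an integral vector $d$ with $0\le d_e\le\min(f_e,u_e)$ that maximize $\sum_ep_ed_e-w(f)$.
- Add $d$ to $b$.

The maximization is a minimum-cost circulation problem with two copies of each edge. One copy has cost $w(e)-p_e$ and capacity $u_e$, and the other has cost $w(e)$. The second copy can be given capacity $u(E)$, since every cycle of an optimum solution uses a copy of the first kind. A counter $b_e$ grows only while $b_e<K$, so $b_e<2K$ always. After multiplying the costs by $1/\varepsilon$, all data are polynomially bounded integers, and an iteration is in NC.

We return the sum of all the circulations $f$, divided by $(1-\varepsilon)K$. This covers $\mathcal S$, because each $b(\delta^-(S))$ has grown by at least $K-kn^2=(1-\varepsilon)K$.

*The weight.* For one iteration put $\gamma=\sum_eg_ed_e/\Omega$. The maximum is nonnegative, so $w(f)\le\Lambda\gamma$.

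Every active set has $d(\delta^-(S))\le K/k=\varepsilon/\eta$. In particular $\gamma\le K/k\le\varepsilon K$. Also, $(1-\eta)^j\le1-(1-\varepsilon)\eta j$ whenever $0\le\eta j\le\varepsilon$. So the iteration multiplies $\Omega$ by at most $\exp(-(1-\varepsilon)\eta\gamma)$.

Initially $\Omega\le|\mathcal S|\le\exp(\varepsilon\eta K)$. As long as some set is active,
$$\Omega\ge(1-\eta)^K\ge\exp(-(1+\varepsilon)\eta K). \tag{6}$$
Hence the values $\gamma$ of all iterations but the last sum to at most $K(1+2\varepsilon)/(1-\varepsilon)$. The last adds at most $\varepsilon K$. It follows that $w(z)\le(1+\mathcal O(\varepsilon))\tau$.

*The number of iterations.* Call $e$ *saturated* if $d_e=u_e$. By integrality of circulations, $(f,d)$ is optimal among fractional solutions too. We could add a small multiple of $x^\star$ to $f$, and the same amounts to $d$ on the unsaturated edges. This cannot be profitable, so
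$$\sum_{e\text{ unsaturated}}p_ex^\star_e\le w(x^\star).$$
Since $p_e\ge\Lambda g_e/\Omega-\varepsilon w(e)$, we obtain
$$\sum_{e\text{ unsaturated}}g_ex^\star_e\le\frac{(1+\varepsilon)\tau\,\Omega}{\Lambda}=\frac\Omega{1+\varepsilon}.$$
On the other hand, $\sum_eg_ex^\star_e=\sum_S\omega_Sx^\star(\delta^-(S))\ge\Omega$. So the saturated edges carry at least an $\varepsilon/2$ fraction of $\sum_eg_ex^\star_e$.

Now consider
$$\Psi=\sum_eg_ex^\star_e\ln(4K/b_e).$$
Its terms are nonnegative and never increase. For a saturated edge with $g_e>0$, the counter $b_e$ grows by a factor of at least $1+1/(2k)$, so the logarithm drops by at least $1/(3k)$. Each iteration therefore multiplies $\Psi$ by at most $1-\varepsilon/(6k\ln(4K))$.

Initially $\Psi\le n^3|\mathcal S|\ln(4K)$. The logarithm exceeds 1 whenever $g_e>0$. So, while some set is active, (6) gives $\Psi\ge\Omega\ge\exp(-2\varepsilon k)$. As $k=\mathcal O(\log n)$, there are $\mathcal O(\log^3n)$ iterations. □

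### 6.3 Covering all cuts

**Step 6.1.** *Let $z^0$ be the all-ones vector. For $i=0,1,\dots,N-1$, where $N=\lceil\log_2(n^2/\varepsilon)\rceil$, do the following. List the nonempty proper sets $S$ with $z^i(\delta^-(S))<2$. Apply Lemma 6.3 to this list, obtaining $z$, and put $z^{i+1}=(z^i+z)/2$.*

By induction, every $z^i$ is a fractional tour. Indeed, a listed set receives at least 1 from each of $z^i$ and $z$, and any other set receives at least 2 from $z^i$.

To obtain the list, give each pair $\{u,v\}$ the weight $z^i_{(u,v)}+z^i_{(v,u)}$. The undirected cut defined by $S$ then has value $2z^i(\delta^-(S))\ge2$. We want the cuts of value below 4, and these are all found by Theorem 6.1(2).

Every edge weight is at most $\mathrm{HK}$, so $w(z^0)\le n^2\,\mathrm{HK}$. Therefore
$$w(z^N)\le2^{-N}n^2\,\mathrm{HK}+(1+\mathcal O(\varepsilon))\tau\le(1+\mathcal O(\varepsilon))\mathrm{HK}.$$

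**Step 6.2.** *Run the routine with scores $\frac53z^N$ and return its tour.*

By Lemma 6.2 this step is in NC. By Corollary 3.4 the tour has weight at most $(35/3+\mathcal O(\varepsilon))\mathrm{HK}$. This proves Theorem 3.2.

## 7 Further directions

Our two algorithms have different strengths: the first never computes a fractional tour, while the second has polylogarithmic depth. Can the score updates of Section 5 be made to converge in polylogarithmically many rounds? It would also be interesting to replace them by a monotone primal-dual process in which cores only grow. The obstacle is that growing a core at a low level may charge an edge that has already paid for cores at higher levels. Finally, our analysis charges the optimum separately for the cores and for the assignment, and a joint accounting might lower the ratio.
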